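# Splitting Flat Assumption-Based Argumentation Frameworks without Fresh Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting evaluates an argumentation framework in two stages: an extension of a bottom part is computed first, and the top part is then modified to reflect it. For Dung's frameworks and for frameworks with collective attacks, the modification needs no new argument. For flat Assumption-Based Argumentation (ABA), the recent scheme of Buraglio, Dvořák and Woltran adds one fresh assumption. We study the cost of avoiding this assumption under admissible, complete and preferred semantics. Suppose that the top has $N$ rules and $m$ auxiliary sentences, that is, sentences that are neither assumptions nor contraries. We show that $m$ fresh non-assumption sentences allow a modification with $2N$ rules. In contrast, if only $(1-\varepsilon)m$ fresh sentences are allowed, the worst-case number of rules is $N^{\Theta(m)}$, for every fixed $\varepsilon\in(0,1)$, all large $m$ and all $N\ge m^{60}$. The lower bound is unconditional. It applies to every flat framework over the top's assumptions that has the required extensions, and it holds even when the bottom is a single self-attacking assumption.

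## 1 Introduction

Assumption-Based Argumentation (ABA) (Bondarenko et al. 1997) represents a debate by assumptions, their contraries and inference rules. Besides assumptions and contraries, an ABA framework (ABAF) may contain *auxiliary sentences*, which record intermediate conclusions. These can be shared among derivations, so an ABAF can be exponentially smaller than its instantiation as an argumentation framework (AF) (Dung 1995) or as a framework with collective attacks (SETAF) (Nielsen and Parsons 2006).

*Splitting* originates in logic programming (Lifschitz and Turner 1994). A knowledge base is divided into a bottom and a top such that the bottom does not depend on the top. For each extension of the bottom, the top is turned into a stand-alone framework that an ordinary solver can process. The delicate point is what to do with the parts of the bottom that remain undecided. For AFs, Baumann (2011) handles them by adding self-attacks to the top. Buraglio, Dvořák and Woltran (2026) extend this idea to SETAFs, again without new arguments. To avoid the cost of instantiation, they also split ABAFs directly. There, undecidedness is carried by one fresh self-attacking assumption $x_u$.

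This leaves exactly one possible improvement in the number of fresh assumptions, from one to zero. In particular, one may ask whether an ABAF can be split within its own language, as AFs and SETAFs can. Splitting the SETAF instantiation achieves this at exponential cost. We show that such a cost is unavoidable for flat modifications, and we determine asymptotically how many fresh sentences are needed to escape it.

Let the top have $n$ assumptions, $m$ auxiliary sentences and $N$ rules. For flat ABAFs under admissible, complete and preferred semantics, our contributions are the following.

- In Section 3 we give two modifications without fresh assumptions. With $t\ge1$ fresh sentences, the first has at most $N+t\,2^{\lceil n/t\rceil}$ rules. With $0\le t\le m$ fresh sentences, the second has at most $2N^{\lceil (m-t)/2\rceil+1}$ rules.
- In Section 4 we construct hard instances, and show that their preferred extensions force certain attacks in every flat ABAF that realises them over the top's assumptions.
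- In Section 5 we prove the main result. For fixed $\varepsilon\in(0,1)$, large $m$ and $N\ge m^{60}$, every flat modification of these instances with no fresh assumption and at most $(1-\varepsilon)m$ fresh sentences has $N^{\Omega(m)}$ rules. Thus, at polynomial size, replacing the single assumption $x_u$ takes $(1-o(1))m$ fresh sentences in the worst case.
- Finally, we discuss related work (Section 6) and the remaining questions (Section 7).

## 2 Preliminaries

**Assumption-Based Argumentation.** We write $[m]=\{1,\dots,m\}$.

**Definition 1.** An ABAF is a tuple $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$. Here $\mathcal L$ is a finite set of sentences, $\mathcal R$ is a set of rules $h\gets B$ with head $h\in\mathcal L$ and body $B\subseteq\mathcal L$, $\mathcal A\subseteq\mathcal L$ is the set of assumptions, and $\overline{\phantom a}:\mathcal A\to\mathcal L$ assigns contraries. A sentence is *auxiliary* if it is neither an assumption nor a contrary.

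All ABAFs in this paper are *flat*: no assumption is the head of a rule. For $T\subseteq\mathcal A$, let $\overline T$ be its set of contraries and $\mathit{Th}_D(T)$ its closure under the rules. The assumptions *attacked* and *defended* by $T$ are
$$\mathit{att}_D(T)=\{a\in\mathcal A\mid \overline a\in \mathit{Th}_D(T)\},\qquad \mathit{def}_D(T)=\mathcal A\setminus \mathit{att}_D(\mathcal A\setminus \mathit{att}_D(T)).$$
We say that $T$ attacks a set if it attacks one of its members.

**Definition 2.** A set $E\subseteq\mathcal A$ is *conflict-free* if it does not attack itself. A conflict-free set is *admissible* if $E\subseteq \mathit{def}_D(E)$, and *complete* if $E=\mathit{def}_D(E)$. It is *preferred* if it is a maximal admissible set or, equivalently, a maximal complete set.

We write $\mathit{adm}(D)$, $\mathit{com}(D)$ and $\mathit{pref}(D)$ for these families, and $\sigma$ ranges over the three semantics. We leave aside stable semantics, under which nothing is undecided, and grounded semantics, whose unique extension is computable in polynomial time.

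**Splitting of ABAFs.** We follow Buraglio, Dvořák and Woltran (2026).

**Definition 3.** A set $\mathcal L_1\subseteq\mathcal L$ is a *splitting set* if it contains the body of every rule whose head it contains, and $a\in\mathcal L_1\Leftrightarrow\overline a\in\mathcal L_1$ for all $a\in\mathcal A$. Let $\mathcal L_2=\mathcal L\setminus\mathcal L_1$ and $\mathcal A_i=\mathcal A\cap\mathcal L_i$, and let $\mathcal R_i$ consist of the rules with head in $\mathcal L_i$. These form the *bottom* $D_1$ and the *top* $D_2$.

Let $E_1\in\sigma(D_1)$. A sentence of $\mathcal L_1$ is *true* if it belongs to $\mathit{Th}_{D_1}(E_1)$. It is *false* if it does not belong to $\mathit{Th}_{D_1}(\mathcal A_1\setminus \mathit{att}_{D_1}(E_1))$, and *undecided* if it is neither true nor false.

**Definition 4.** The ABAF $D^\star$ is obtained from $D_2$ by adding a fresh assumption $x_u$, a fresh contrary $\overline{x_u}$ and the loop $\overline{x_u}\gets x_u$. Rules with a false body sentence are deleted. In the other rules, true sentences are deleted and undecided sentences are replaced by $x_u$.

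**Proposition 1** (after Buraglio, Dvořák and Woltran 2026). *If $E_1\in\sigma(D_1)$, then $\sigma(D^\star)=\{E_2\subseteq\mathcal A_2\mid E_1\cup E_2\in\sigma(D)\}$.*

We include a proof in the appendix because Definition 4 differs in one detail from Definition 14 in the arXiv version of that paper. The latter also discards a rule when an undecided body sentence has a further derivation from defeated assumptions. Such a rule must be kept. For the bottom rules $\overline a\gets{}$, $\overline b\gets b$, $p\gets a$, $p\gets b$, discarding the top rule $\overline c\gets p$ would wrongly make $\{c\}$ admissible. The two definitions agree on our hard instances.

## 3 Modifications without Fresh Assumptions

We specify a modification only by its assumptions, the size of its language and its extensions.

**Definition 5.** Let $E_1\in\sigma(D_1)$. A *$t$-modification* of $D_2$ w.r.t. $E_1$ and $\sigma$ is a flat ABAF $D'$ with assumption set $\mathcal A_2$ and at most $|\mathcal L_2|+t$ sentences such that
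$$\sigma(D')=\{E_2\subseteq\mathcal A_2\mid E_1\cup E_2\in\sigma(D)\}.$$

The rules and the contrary function of $D'$ are arbitrary, and may depend on all of $D$. The constructions in this section keep the contrary function and work for the three semantics at once.

For SETAFs, the undecided part of an attack is replaced by the target of the attack. Shared auxiliary sentences prevent us from doing the same rule by rule.

**Example 1.** Let the bottom consist of an assumption $u$ and the rule $\overline u\gets u$. Let the top have assumptions $a,b,c,x,y$ and rules
$$p\gets u,\qquad \overline a\gets p,x,\qquad \overline b\gets p,y,\qquad \overline c\gets b,\qquad \overline x\gets y,\qquad \overline y\gets x.$$
The preferred extensions are $\{x,b\}$ and $\{y,a\}$. The attacks that pass through $p$ have targets $a$ and $b$. If we replace $p\gets u$ by $p\gets a$ and $p\gets b$, then $\{y,a\}$ attacks $b$, and $\{y,a,c\}$ wrongly becomes admissible.

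For the rest of this section, let the top have $n$ assumptions, $m$ auxiliary sentences and at most $N\ge1$ rules. For $T\subseteq\mathcal A_2$ put
$$\mathit{att}^0(T)=\mathit{att}_{D^\star}(T),\qquad \mathit{att}^1(T)=\mathit{att}_{D^\star}(T\cup\{x_u\})\setminus\{x_u\}.$$
Then $\mathit{def}_{D^\star}(T)=\mathcal A_2\setminus \mathit{att}^1(\mathcal A_2\setminus \mathit{att}^0(T))$. Thus $x_u$ lets the same rules be evaluated in two modes. We call $T$ *total* if $T\cup \mathit{att}^0(T)=\mathcal A_2$.

**Lemma 1.** *Let $D'$ be a flat ABAF with assumption set $\mathcal A_2$ such that, for all $T\subseteq\mathcal A_2$:*

1. *$\mathit{att}^0(T)\subseteq \mathit{att}_{D'}(T)\subseteq \mathit{att}^1(T)$;*
2. *$\mathit{att}_{D'}(T)=\mathit{att}^0(T)$ if $T$ is conflict-free in $D'$;*
3. *$\mathit{att}_{D'}(T)=\mathit{att}^1(T)$ if $T$ is total.*

*Then $\sigma(D')=\sigma(D^\star)$.*

*Proof.* Let $E$ be admissible in $D'$ or in $D^\star$. In both cases $E\subseteq\mathcal A_2$ and $E\cap \mathit{att}^0(E)=\emptyset$. Hence $B=\mathcal A_2\setminus \mathit{att}^0(E)$ contains $E$, and so $B$ is total. If $E$ is admissible in $D^\star$, then $E\cap \mathit{att}_{D'}(E)\subseteq E\cap \mathit{att}^1(B)=\emptyset$. So in both cases $E$ is conflict-free in both frameworks. Conditions 2 and 3 now give
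$$\mathit{def}_{D'}(E)=\mathcal A_2\setminus \mathit{att}_{D'}(B)=\mathcal A_2\setminus \mathit{att}^1(B)=\mathit{def}_{D^\star}(E).$$
The admissible and complete sets therefore coincide, and so do the preferred ones. ∎

Our first construction replaces $x_u$ by a sentence that expresses totality. For $t=n$ it adds at most $2n$ rules.

**Theorem 1.** *For every $t\ge1$ there is a $t$-modification with at most $N+t\,2^{\lceil n/t\rceil}$ rules.*

*Proof.* Partition $\mathcal A_2$ into $t$ possibly empty blocks of size at most $\lceil n/t\rceil$, and take fresh sentences $q_1,\dots,q_t$. For every set $F$ obtained by picking $a$ or $\overline a$ for each $a$ in block $l$, add to $D^\star$ the rule $q_l\gets F\cup\{q_{l-1}\}$, where $q_0$ is omitted. Delete the loop, replace $x_u$ by $q_t$ in all bodies, and remove $x_u$ and $\overline{x_u}$. Call the result $D'$.

No rule with $q_t$ in its body can be used before $q_t$ is derived. Hence $q_t$ is derivable from $T$ exactly when $T$ is total. So $\mathit{att}_{D'}(T)$ equals $\mathit{att}^1(T)$ for total $T$, and $\mathit{att}^0(T)$ otherwise. If $T$ is total and conflict-free in $D'$, then $\mathit{att}_{D'}(T)\subseteq\mathcal A_2\setminus T\subseteq \mathit{att}^0(T)$. Lemma 1 and Proposition 1 apply. ∎

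Our second construction keeps one copy of each auxiliary sentence per mode, and then eliminates surplus sentences by unfolding.

**Theorem 2.** *For every $0\le t\le m$ there is a $t$-modification with at most $2N^{\lceil (m-t)/2\rceil+1}$ rules.*

*Proof.* First let $t=m$. Take a copy $p^+$ of each auxiliary sentence $p$, and put $h^+=h$ for all other $h\in\mathcal L_2$. For a body $B$, let $B^+=\{h^+\mid h\in B\setminus\{x_u\}\}$. For each contrary $h\in\mathcal L_2$, fix an assumption $a_h$ with $\overline{a_h}=h$. Each rule $h\gets B$ of $D^\star$ other than the loop contributes the following rules to $D'$:

- (i) $h\gets B$, if $x_u\notin B$;
- (ii) $h^+\gets B^+$, if $h$ is auxiliary;
- (iii) $h\gets B^+\cup\{a_h\}$, if $h$ is a contrary.

There are at most $2N$ rules. We check the conditions of Lemma 1. The rules (i) give $\mathit{att}^0(T)\subseteq \mathit{att}_{D'}(T)$, and erasing superscripts in derivations gives $\mathit{att}_{D'}(T)\subseteq \mathit{att}^1(T)$. If $T$ is conflict-free in $D'$, no rule (iii) fires, so sentences of $\mathcal L_2$ are derived by rules (i) only. This gives condition 2.

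Now let $T$ be total. We show by induction on derivations that $h^+\in \mathit{Th}_{D'}(T)$ for every $h\in\mathcal L_2\cap \mathit{Th}_{D^\star}(T\cup\{x_u\})$. Assumptions are immediate, and for auxiliary $h$ we use (ii). For a derived contrary $h$ we use (iii) if $a_h\in T$. Otherwise $a_h\in \mathit{att}^0(T)$ by totality, and the rules (i) derive $h$. This gives condition 3.

For $t<m$, let $k=\lceil(m-t)/2\rceil$. Mark $k$ of the original auxiliary sentences and $m-t-k\le k$ of the copies. No rule of $D'$ contains auxiliary sentences of both kinds. For each rule $r$ with unmarked head, consider all ways of choosing one defining rule for each marked sentence of the kind used by $r$, where such a rule exists. There are at most $N^k$ choices. For each choice, repeatedly replace the marked sentences in the body of $r$ by the bodies of their chosen rules. Keep the result if this terminates with no marked sentence left.

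We obtain at most $2N^{k+1}$ rules over the unmarked sentences, all of them consequences of the rules of $D'$. Conversely, fix $T$ and choose for each derivable marked sentence the rule that first derives it in forward chaining. Induction along this chaining shows that the new rules derive every unmarked sentence of $\mathit{Th}_{D'}(T)$. Thus the attacks are unchanged, and the $m-t$ marked sentences can be removed. ∎

## 4 Hard Instances

We now construct frameworks in which almost every auxiliary sentence is needed once per mode. The construction rests on a combinatorial lemma, proved in the appendix.

Let $\Omega=[m]\times\{0,1\}$, where $(i,e)$ stands for the $i$-th auxiliary sentence in mode $e$. For $S\subseteq[m]$ put $S^0=S\times\{0,1\}$ and $S^1=S\times\{1\}$. For a family $Y$ of subsets of $\Omega$, define its *critical indices* by
$$\mathit{crit}_{S,e}(Y)=\{i\in S\mid Z\cap S^e=\{(i,e)\}\text{ for some }Z\in Y\}.$$
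Families of subsets of $\Omega$ may have repeated members.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ such that, for all large $m$, there are a family $\mathcal Z$ of subsets of $\Omega$ and a set $\mathcal S$ of at most $m^7$ non-empty subsets of $[m]$ with the following property. For all $Y_1,\dots,Y_k\subseteq\mathcal Z$ with $k\le(2-\varepsilon)m$, there are $S\in\mathcal S$, $e\in\{0,1\}$, $X\subseteq\mathcal Z$ and $H\subseteq S$ such that:*

- *(a) $|\mathit{crit}_{S,e}(X)\setminus H|\ge\gamma m$;*
- *(b) for each $l$, the set $\mathit{crit}_{S,e}(Y_l\cap X)\setminus H$ is empty or has at least $\gamma m$ elements.*

In the application, $\mathcal Z$ indexes test inputs, and $Y_l$ collects the tests on which the $l$-th auxiliary sentence of a modification is not derivable. The gap in (b) will force a single rule to inspect $\gamma m$ specific parts of the input.

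Fix $\varepsilon$, a large $m$, the objects $\gamma,\mathcal Z,\mathcal S$ of Lemma 2, and an integer $W\ge m^{20}$.

A *cell* consists of four disjoint triples of assumptions. One member of each triple is called its *zero*. An *on-set* of a cell consists of three of its zeros. An *off-set* consists of two non-zero members of different triples. A selection of one member from each triple contains either an on-set or an off-set, but not both.

Let $\Lambda=\Omega\cup(\mathcal S\times\{0,1\})$. The *labels* are the elements of $\Lambda$ together with one *spare label* $(\emptyset,0)$.

**Definition 6.** The bottom of the ABAF $D$ consists of the assumption $u$, its contrary and the rule $\overline u\gets u$. The top has the following assumptions:

- $W$ cells for each label;
- $W$ *switches*, where switch $j$ consists of a further cell $\kappa_j$ and a triple $\{a_j,b_j,d_j\}$;
- one more assumption $c$.

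Every assumption has its own contrary, which is not an assumption. The auxiliary sentences are $p_1,\dots,p_m$, and $p_S$ abbreviates $\{p_i\mid i\in S\}$. The top rules are listed below, where $\mathit{on}(\kappa)$ and $\mathit{off}(\kappa)$ range over the on-sets and off-sets of the cell $\kappa$.

| Rule | Range |
|---|---|
| $\overline x\gets x'$ | $x\ne x'$ in the same triple of a cell |
| $p_i\gets \mathit{on}(\kappa)$ | $\kappa$ has label $(i,0)$ |
| $p_i\gets \mathit{on}(\kappa),u$ | $\kappa$ has label $(i,1)$ |
| $\overline c\gets \mathit{on}(\kappa),p_S$ | $\kappa$ has label $(S,1)$ |
| $\overline x\gets x',\mathit{off}(\kappa_j)$ | $x\ne x'$ in $\{a_j,b_j,d_j\}$ |
| $\overline{a_j}\gets a_j,\mathit{on}(\kappa_j)$ and $\overline{b_j}\gets a_j,\mathit{on}(\kappa_j)$ | all $j$ |
| $\overline{a_j}\gets \mathit{on}(\kappa_j),\mathit{on}(\kappa),p_S$ | all $j$, and $\kappa$ has label $(S,0)$ with $S\in\mathcal S\cup\{\emptyset\}$ |

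The rules have total length $O(m^8W^2)$, which is at most $W^3$ for large $m$. The only admissible set of the bottom is $\emptyset$.

**Definition 7.** A *configuration* $Q$ is a set of assumptions obtained as follows. First select one member from each triple of each cell. A cell is *on* if the selection contains one of its on-sets, and *off* otherwise. A switch is on or off with its cell. Then select one of $a_j,b_j,d_j$ for each switch $j$ that is off.

A label is *present* if one of its cells is on. The configuration is

- *firing* if, for some $S$, the labels $(S,0)$ and $(i,0)$ for all $i\in S$ are present;
- *blocking* if, for some $S$, the label $(S,1)$ is present and, for each $i\in S$, so is $(i,0)$ or $(i,1)$;
- *regular* if it contains exactly one or all four zeros of each cell;
- a *background* if it contains exactly one zero of each cell.

In particular, $Q$ is firing whenever the spare label is present. Put
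$$I(Q)=Q\cup\{c\}\cup\{b_j,d_j\mid j\text{ is on}\},\qquad \mathit{Rej}(Q)=\mathcal A_2\setminus\big(I(Q)\cup\{a_j\mid j\text{ is on}\}\big).$$
Thus $\mathit{Rej}(Q)$ consists of the unselected members of the triples from which $Q$ selects. Let $E(Q)$ be obtained from $I(Q)$ by removing $c$ if $Q$ is blocking, and by removing $b_j$ for every switch $j$ that is on if $Q$ is not firing.

**Lemma 3.** *For every configuration $Q$ we have $E(Q)\in \mathit{pref}(D)$. If some switch is on and $Q$ is not firing, then no admissible set of $D$ contains $I(Q)$.*

*Proof.* Let $E$ be a conflict-free set containing the cell assumptions of $Q$. It attacks all other cell assumptions and defends the selected ones. It neither contains nor attacks $u$. Hence $p_i$ is derivable from $E$ iff $(i,0)$ is present. It is derivable from the assumptions not attacked by $E$ iff $(i,0)$ or $(i,1)$ is present. So $E$ defends $c$ iff $Q$ is not blocking.

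In a switch that is off, $a_j,b_j,d_j$ attack each other and all other attacks on them are countered. So any one of them can be accepted, but no two. In a switch that is on, $a_j\notin E$ because of its self-attack, and $d_j$ is defended. Moreover, $b_j$ is defended iff $E$ attacks $a_j$, which holds iff $Q$ is firing. Both claims follow. ∎

A modification is only required to have the right extensions. The next lemma recovers some of its attacks from them.

**Lemma 4.** *Let $D'$ be a flat ABAF with assumption set $\mathcal A_2$ and $\mathit{pref}(D')=\mathit{pref}(D)$.*

- *(a) For every regular $Q$, the set $E(Q)$ attacks every member of $\mathit{Rej}(Q)$ in $D'$.*
- *(b) In $D'$, distinct assumptions have distinct contraries, and no contrary is an assumption.*

*Proof.* (a) Let $x\in \mathit{Rej}(Q)$ and let $x'$ be the selected member of its triple. As $Q$ is regular, exchanging $x'$ for $x$ turns no cell on or off. By Lemma 3, both $E=E(Q)$ and $E'=(E\setminus\{x'\})\cup\{x\}$ are preferred in $D'$.

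Suppose that $E$ does not attack $E'$. Since $E$ is admissible, $E'$ does not attack $E$ either. Then $E\cup E'$ is conflict-free: if it attacked $E$ or $E'$, that set would have to attack $E\cup E'$. It also defends all its members, contradicting the maximality of $E$. So $E$ attacks $E'$. Being conflict-free, it attacks $x$.

(b) For a background $\beta$ we have $E(\beta)=\beta\cup\{c\}$. By (a) and conflict-freeness, the contrary of $x$ is derivable from $E(\beta)$ in $D'$ iff $x\notin E(\beta)$. For any two assumptions, some $E(\beta)$ contains exactly one of them, so their contraries differ.

Now choose $\beta$ uniformly. By flatness, each assumption is derivable from $E(\beta)$ with probability $1/4$, $1/3$, $3/8$ or $1$. Each contrary is derivable with probability $3/4$, $2/3$, $5/8$ or $0$. So no contrary is an assumption. ∎

## 5 The Lower Bound

We are now ready to prove the main result.

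**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\alpha>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $N\ge m^{60}$. There is a flat ABAF with a splitting whose bottom is a single self-attacking assumption and whose top has $m$ auxiliary sentences and at most $N$ rules, such that for $\sigma\in\{\mathit{adm},\mathit{com},\mathit{pref}\}$ and $t\le(1-\varepsilon)m$, every $t$-modification w.r.t. $\emptyset$ and $\sigma$ has more than $N^{\alpha m}$ rules.*

*Proof.* Take $D$ from Definition 6 with $W=\lfloor N^{1/3}\rfloor\ge m^{20}$, and let $D'$ be a $t$-modification. Then $\sigma(D')=\sigma(D)$, and passing to maximal elements gives $\mathit{pref}(D')=\mathit{pref}(D)$. By Lemma 4(b), $D'$ has at most $m+t\le(2-\varepsilon)m$ auxiliary sentences.

We assume that $D'$ has at most $W^{\gamma m/3}$ rules and derive a contradiction. Since $W\ge N^{3/10}$ for large $m$, this proves the theorem with $\alpha=\gamma/10$. From now on, rules, contraries, derivations and attacks refer to $D'$. All asymptotic estimates are for $m\to\infty$, uniformly in $W\ge m^{20}$.

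**Traces.** The *units* are the labelled cells and the switches. A sentence belongs to a unit if it is an assumption of that unit or the contrary of one. A rule *mentions* a unit if a sentence of the unit occurs in its head or body. A rule is *narrow* if it mentions at most $w=\lfloor\sqrt W\rfloor$ units.

For a regular configuration $Q$, put $\mathit{Base}(Q)=I(Q)\cup\overline{\mathit{Rej}(Q)}$. By Lemma 4(a), all of $\mathit{Base}(Q)$ is derivable from $I(Q)$. The part of $\mathit{Base}(Q)$ in a unit depends only on the part of $Q$ in that unit. This yields the following observation.

> (∗) Let $Q$ and $Q'$ be regular and agree on all units mentioned by a rule $r$. Then every body sentence of $r$ in $\mathit{Base}(Q)$ is in $\mathit{Base}(Q')$. If the head of $r$ is in $\overline{I(Q)}$, then it is in $\overline{I(Q')}$.

Suppose that at most one switch is on in $Q$. We consider forward chaining from $\mathit{Base}(Q)$ towards the *targets* $\overline{I(Q)}$. If switch $j$ is on, we may also add $a_j$ to the starting set or $\overline{a_j}$ to the targets. By Lemma 4(b), no target lies in the starting set.

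If a target is derivable, we stop at the first one and call the resulting sequence of rules a *trace* for $Q$. Its heads are distinct and lie outside the starting set. So every head except the last is auxiliary, or is $\overline{a_j}$ when $j$ is on and $\overline{a_j}$ is not a target. In particular, a trace has at most $2m+2$ rules. We fix an order of the rules to make forward chaining deterministic.

**A random choice.** Choose independently and uniformly a background $\beta$, a switch $j$, and for each $\lambda\in\Lambda$ a cell $\pi(\lambda)$ with label $\lambda$. We call these $|\Lambda|+1\le3m^7$ units *designated*.

For $P\subseteq\Lambda$, let $Q_P$ be obtained from $\beta$ by selecting all four zeros in $\pi(\lambda)$ for each $\lambda\in P$. Let $Q_P^j$ be obtained by also selecting all four zeros in $\kappa_j$ and dropping the selection from $\{a_j,b_j,d_j\}$. Both configurations are regular, and their present labels are exactly those in $P$.

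For $S\in\mathcal S$ put $P(S,e)=\{(S,e)\}\cup(S\times\{e\})$. We name the following traces, whenever they exist.

| Trace | Configuration $Q$ | Starting set | Targets |
|---|---|---|---|
| $\tau$ | $Q_\emptyset^j$ | $\mathit{Base}(Q)\cup\{a_j\}$ | $\overline{I(Q)}$ |
| $\tau_{S,0}$ | $Q_{P(S,0)}^j$ | $\mathit{Base}(Q)$ | $\overline{I(Q)}\cup\{\overline{a_j}\}$ |
| $\tau_{S,1}$ | $Q_{P(S,1)}$ | $\mathit{Base}(Q)$ | $\overline{I(Q)}$ |

With probability $1-o(1)$, the following three properties hold.

- **(P1)** Every rule in a trace for any $Q_P$ or $Q_P^j$ is narrow.
- **(P2)** No narrow rule mentions $\gamma m$ or more of the cells $\pi(\lambda)$.
- **(P3)** No narrow rule of a named trace mentions a designated unit that is off in the configuration of that trace.

For (P1), fix $\pi$ and $j$. The body of a rule that is not narrow contains sentences from at least $w-3m^7\ge w/2$ non-designated units. For the rule to occur in one of these traces, all those sentences must lie in $\mathit{Base}(\beta)$. Each does so with probability at most $3/4$, and different units are independent. So (P1) fails with probability at most $W^{\gamma m/3}(3/4)^{w/2}=o(1)$.

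For (P2), let $k=\lceil\gamma m\rceil$. Any $k$ given labelled cells are all designated with probability at most $W^{-k}$. So (P2) fails with probability at most $W^{\gamma m/3}\binom wk W^{-k}\le W^{-\gamma m/6}$.

For (P3), a named trace is determined by $\beta$ and the designated units that are on in its configuration. Given these, any other unit is designated with probability at most $1/W$. So (P3) fails with probability at most $(2m^7+1)(2m+2)w/W=O(m^{-2})$.

Fix a choice that satisfies (P1)–(P3).

**Claim.** *If $Q=Q_P^j$ is neither firing nor blocking, then $I(Q)$ attacks neither itself nor $a_j$, but $I(Q)\cup\{a_j\}$ attacks $I(Q)$.*

Suppose that $I(Q)$ attacks itself, and take the trace from $\mathit{Base}(Q)$ to $\overline{I(Q)}$. By (P1) it mentions at most $(2m+2)w<W$ units, so it misses some cell with the spare label. Selecting all four zeros of that cell gives a regular configuration $Q'$ that is firing and not blocking. By (∗), $I(Q')$ attacks itself. But $I(Q')=E(Q')$ is preferred, a contradiction.

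By Lemma 3, no preferred extension contains $I(Q)$, so $I(Q)$ is not admissible. As it is conflict-free, it is attacked by the set of assumptions that it does not attack. By Lemma 4(a), this set is $I(Q)$ or $I(Q)\cup\{a_j\}$. The first case has just been excluded, which proves the claim.

**The named traces exist.** The claim for $P=\emptyset$ shows that $\tau$ exists.

Let $Q=Q_{P(S,0)}^j$. By (P1) and (P3), $\tau$ mentions no unit on which $Q$ differs from $Q_\emptyset^j$. By (∗), $I(Q)\cup\{a_j\}$ attacks $I(Q)$. Since $Q$ is firing and not blocking, $I(Q)$ is preferred and must therefore attack $a_j$. Hence $\tau_{S,0}$ exists, and its last head is $\overline{a_j}$.

Let $Q=Q_{P(S,1)}$. No switch is on, so $I(Q)$ attacks all assumptions outside it. If it were conflict-free, it would be admissible. But $Q$ is blocking, so $I(Q)$ strictly contains the preferred set $E(Q)$. Hence $I(Q)$ attacks itself, and $\tau_{S,1}$ exists.

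In both $\tau_{S,0}$ and $\tau_{S,1}$, all heads except the last are auxiliary.

**Tests.** For $Z\in\mathcal Z$, let $P_Z\subseteq\Lambda$ consist of

- the labels $(i,1)$ with $(i,1)\notin Z$,
- the labels $(i,0)$ with $(i,0)\notin Z$ and $(i,1)\notin Z$,
- the labels $(S,e)$ with $Z\cap(S\times\{e\})\ne\emptyset$.

Put $Q_Z=Q_{P_Z}^j$. If $(S,0)\in P_Z$, then $(i,0)\notin P_Z$ for some $i\in S$. If $(S,1)\in P_Z$, then $(i,0),(i,1)\notin P_Z$ for some $i\in S$. So $Q_Z$ is neither firing nor blocking, and the claim applies to it. The definition also gives
$$Z\cap S^e=\{(i,e)\}\quad\Longrightarrow\quad P(S,e)\setminus\{(i,e)\}\subseteq P_Z.\tag{1}$$

For each auxiliary sentence $g$ of $D'$, let $Y_g$ be the family of those $Z\in\mathcal Z$ for which $g$ is not derivable from $I(Q_Z)$. There are at most $(2-\varepsilon)m$ such families, so Lemma 2 provides $S$, $e$, $X$ and $H$. We write $\mathit{crit}$ for $\mathit{crit}_{S,e}$.

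**The contradiction.** Let $Q$ be the configuration of $\tau_{S,e}$. Put $Y(r)=\mathcal Z$ for the last rule $r$ of this trace, and $Y(r)=Y_g$ for each earlier rule $r$ with head $g$. Let $r$ be the first rule with $\mathit{crit}(Y(r)\cap X)\not\subseteq H$. By Lemma 2, such a rule exists and
$$|\mathit{crit}(Y(r)\cap X)\setminus H|\ge\gamma m.$$

Take any $i\in \mathit{crit}(Y(r)\cap X)\setminus H$, and $Z\in Y(r)\cap X$ with $Z\cap S^e=\{(i,e)\}$. Suppose that $r$ does not mention $\pi(i,e)$. By (1), every other unit on which $Q$ and $Q_Z$ differ is designated and off in $Q$. By (P1) and (P3), $r$ mentions none of these units either.

Consider a body sentence of $r$. If it lies in $\mathit{Base}(Q)$, it is derivable from $I(Q_Z)$ by (∗). Otherwise it is the head $g$ of an earlier rule, and $\mathit{crit}(Y_g\cap X)\subseteq H$ by the choice of $r$. As $i\notin H$, we get $Z\notin Y_g$, so $g$ is derivable from $I(Q_Z)$ too.

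Thus the head of $r$ is derivable from $I(Q_Z)$. If $r$ is not the last rule, this contradicts $Z\in Y(r)$. If it is the last rule, then $I(Q_Z)$ attacks $a_j$ when $e=0$, and attacks itself by (∗) when $e=1$. Both cases contradict the claim.

Hence $r$ mentions $\pi(i,e)$ for at least $\gamma m$ indices $i$. Since $r$ is narrow, this contradicts (P2). ∎

Let $R_\sigma(m,N,t)$ be the least number of rules that suffices for a $t$-modification of every top with $m$ auxiliary sentences and at most $N$ rules. Theorems 2 and 3 give the following threshold.

**Corollary 1.** *Let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{pref}\}$ and fix $\varepsilon\in(0,1)$. For large $m$ and $N\ge m^{60}$,*
$$R_\sigma(m,N,t)=N^{\Theta(m)}\ \text{ if }\ 0\le t\le(1-\varepsilon)m,\qquad R_\sigma(m,N,t)\le2N\ \text{ if }\ t\ge m.$$

For $N=m^{60}$ the lower bound is $2^{\Omega(N^{1/60}\log N)}$, whereas $D^\star$ has at most $N+1$ rules.

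The SETAF instantiation of a hard instance has at most $N^{m+1}$ attacks on top assumptions, since each is given by one rule for a contrary and at most one rule for each $p_i$. So on these instances, splitting within the language of the top can improve on instantiation by at most a constant factor in the exponent.

## 6 Related Work

The closest work is that of Buraglio, Dvořák and Woltran (2026), from which we take splitting sets and the assumption $x_u$. When comparing their approach with splitting for abstract dialectical frameworks (Linsbichler 2014), they remark that SETAFs need no artificial self-attacker. The rules (iii) in Theorem 2 adapt their SETAF modification, which in turn extends that of Baumann (2011). Berthold et al. (2026) split SETAFs with collective supports. They show by example that the SETAF modification fails in that setting, and use a self-attacking dummy argument instead. These works establish the correctness of particular modifications. To our knowledge, no lower bound has been published for the modification of the top of a flat ABAF along a splitting set.

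Removing $x_u$ is a form of forgetting, for which Berthold, Rapberger and Ulbricht (2023) study operators in ABA. For definite Horn formulas, forgetting can cause exponential growth when the result must be a CNF over the remaining variables (Liberatore 2020). Such a bound does not give Theorem 3. A modification need only preserve extensions, so it may change what is derivable, as both constructions of Section 3 do. Moreover, it may use almost twice as many auxiliary sentences as the original and give them any meaning.

Several of our tools have established precedents. Keeping two copies of an atom to simulate three truth values is standard in logic programming (Janhunen et al. 2006). The argument about unions of admissible sets in Lemma 4 is familiar from work on realisability (Dunne et al. 2015). Replacing each label by many cells is in the spirit of lifting arguments (Raz and McKenzie 1999). The proof of Lemma 2 uses sunflowers and discards a small fraction of the tests, ideas that come from the approximation method for monotone circuits (Razborov 1985; Alon and Boppana 1987). That method usually bounds the total number of gates. Here small circuits exist, and the scarce resource is the number of shared intermediate results.

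## 7 Conclusion and Future Work

We have studied how far the overhead of splitting flat ABAFs can be reduced under admissible, complete and preferred semantics. The fresh assumption $x_u$ can be traded for ordinary sentences with a linear number of rules. In the worst case, however, any such trade of polynomial size must almost double the number of auxiliary sentences. In particular, flat ABAFs, unlike AFs and SETAFs, admit no polynomial-size splitting within their own language.

Three questions remain. First, our lower bound does not cover $m-t=o(m)$. Theorem 2 gives polynomial size when $m-t$ is bounded, and we do not know whether this condition is necessary. Second, Theorem 1 gives polynomial size with $O(n/\log n)$ fresh sentences, and we have no matching lower bound in terms of $n$. Third, Lemma 4 uses flatness, so it is open whether a non-flat modification can avoid fresh symbols at polynomial cost.

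## A Omitted Proofs

### Proof of Proposition 1

For $T_1\subseteq\mathcal A_1$ and $T_2\subseteq\mathcal A_2$, the set $\mathit{Th}_D(T_1\cup T_2)$ is the closure of $\mathit{Th}_{D_1}(T_1)\cup T_2$ under $\mathcal R_2$, and these rules derive nothing in $\mathcal L_1$. In particular, the bottom part of an admissible set of $D$ is admissible in $D_1$.

For $T_1=E_1$, the bottom supplies exactly the true sentences. For $T_1=\mathcal A_1\setminus \mathit{att}_{D_1}(E_1)$, it supplies exactly the true and the undecided ones. These two cases correspond to derivations in $D^\star$ without and with $x_u$. A set $E_2\subseteq\mathcal A_2$ neither attacks nor defends $x_u$, so
$$\mathit{att}_D(E_1\cup E_2)=\mathit{att}_{D_1}(E_1)\cup \mathit{att}_{D^\star}(E_2),\qquad \mathit{def}_D(E_1\cup E_2)=\mathit{def}_{D_1}(E_1)\cup \mathit{def}_{D^\star}(E_2).$$
No conflict-free set contains $x_u$, so the statement follows for admissible and complete semantics. If $E_1$ is preferred, every admissible superset of $E_1$ in $D$ has bottom part $E_1$. The statement for preferred semantics thus follows from the admissible case. ∎

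### Proof of Lemma 2

Put
$$\eta=\frac{\varepsilon}{40},\qquad \delta=\frac{\eta}{100},\qquad \gamma=\frac{\varepsilon\delta}{8},\qquad s=\Big\lceil\frac5\eta\ln m\Big\rceil,\qquad h=\lceil m^{1/4}\rceil.$$
The *projection* of a subset of $\Omega$ is its set of first coordinates.

Let $Y$ be a family of subsets of $\Omega$ and let $x,v\in\Omega$. We call $x$ *$v$-poor for $Y$* if some $C\subseteq\Omega\setminus\{x,v\}$ with $|C|\le2sh$ meets every member of $Y$ that contains $x$. Let $K(Y)$ be the set of those $v$ for which fewer than $2\eta m$ elements are $v$-poor. We use two facts.

- **(F1)** If $Y\subseteq Y'$, then $K(Y)\subseteq K(Y')$.
- **(F2)** If some $v\in K(Y)$ lies in no member of $Y$, then $K(Y)=\Omega$.

The first is immediate. For the second, if $C$ shows that $x$ is $v'$-poor, then $C\setminus\{v\}$ shows that $x$ is $v$-poor.

**Step 1: choosing $\mathcal Z$.** Let $\mathcal Z$ consist of $m^5$ independent random sets, each formed by $s$ independent uniform samples from $\Omega$. We show that, with positive probability,
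$$\text{every }Y\subseteq\mathcal Z\text{ with }K(Y)=\emptyset\text{ has at most }m^{15/4}\text{ members.}\tag{2}$$

A *certificate* consists of a set $B_v\subseteq\Omega$ of size at least $2\eta m$ for each $v\in\Omega$, and a set $C_{x,v}\subseteq\Omega\setminus\{x,v\}$ of size at most $2sh$ for each pair $x,v\in\Omega$. A set $Z$ *fits* the certificate if it meets $C_{x,v}$ whenever $x\in Z\cap B_v$. If $K(Y)=\emptyset$, then all members of $Y$ fit a common certificate. There are $2^{O(m^3)}$ certificates.

Fix a certificate and an element $v_0\in\Omega$. We bound the probability that one random set $Z$ fits. First, the probability that $|Z\cap B_v|\le2$ for some $v$ is at most
$$(2m)^3(1-\eta+1/m)^s\le m^{-2+o(1)}.$$

Suppose that $Z$ fits and $|Z\cap B_v|\ge3$ for all $v$. We claim that there are $x,y,x',y'\in Z$ with
$$y\in C_{x,v_0},\qquad y'\in C_{x',v_0}\cup C_{x',y},\qquad y'\notin\{x,y,x'\}.\tag{3}$$
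Choose in turn $x_1\in Z\cap B_{v_0}$, then $y_1\in Z\cap C_{x_1,v_0}$, then $x_2\in(Z\cap B_{v_0})\setminus\{x_1,y_1\}$, and then $y_2\in Z\cap C_{x_2,v_0}$. There are three cases.

- If $y_2\notin\{x_1,y_1\}$, take $(x,y,x',y')=(x_1,y_1,x_2,y_2)$.
- If $y_2=x_1$, take $(x,y,x',y')=(x_2,y_2,x_1,y_1)$.
- If $y_2=y_1$, let $y=y_1$. Choose $x'\in Z\cap B_y$, then $y'\in Z\cap C_{x',y}$, and then $x\in\{x_1,x_2\}\setminus\{y'\}$.

In (3), the elements $x,y,y'$ are distinct, and $x'$ is either one of $x,y$ or a fourth element. Any $q$ given distinct elements all lie in $Z$ with probability at most $(s/2m)^q$. So $Z$ contains elements satisfying (3) with probability at most
$$2m\cdot2sh\cdot4sh\cdot\Big(2\big(\tfrac{s}{2m}\big)^3+2m\big(\tfrac{s}{2m}\big)^4\Big)=m^{-3/2+o(1)}.$$

The number of members of $\mathcal Z$ that fit the certificate is therefore binomial with mean at most $m^{7/2+o(1)}$. By the Chernoff bound, it exceeds $m^{15/4}$ with probability at most $2^{-m^{15/4}}$. A union bound over the certificates proves (2). Fix such a family $\mathcal Z$.

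**Step 2: choosing $X$.** Let $Y_1,\dots,Y_k\subseteq\mathcal Z$ be given. By adding empty families, we may assume $k=\lfloor(2-\varepsilon)m\rfloor$. Put $\ell=\lceil2\log_2m\rceil$. Start with $X=\mathcal Z$, and write $K_l=K(Y_l\cap X)$ for the current $X$. Repeat the following as long as possible: pick $l$ such that $|K_l|\le\ell$ and some member of $Y_l\cap X$ is disjoint from $K_l$, and delete all such members from $X$.

The family $Y'$ deleted in one round satisfies $K(Y')=\emptyset$. Indeed, any $v\in K(Y')$ belongs to $K_l$ by (F1), and so lies in no member of $Y'$. Then (F2) and (F1) give $K_l=\Omega$, contradicting $|K_l|\le\ell$. By (2), a round deletes at most $m^{15/4}$ members.

The sets $K_l$ never grow, and $K_l$ must shrink between two rounds that pick $l$. So there are at most $2m(\ell+1)$ rounds, which delete $o(m^5)$ members in total. From now on, $X$ and $K_l$ denote the final values. By (2), there is some $v^*\in K(X)$. Moreover,
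$$\text{if }|K_l|\le\ell,\text{ then every member of }Y_l\cap X\text{ meets }K_l.\tag{4}$$

**Step 3: choosing $e$, $S$ and $H$.** Define
$$F_0=\{i\mid (i,0)\in K_l\subseteq\{(i,0),(i,1)\}\text{ for some }l\},\qquad F_1=\{i\mid K_l=\{(i,1)\}\text{ for some }l\}.$$
Each $l$ contributes at most one index to at most one of these sets. So we can fix $e$ with $|F_e|\le(1-\varepsilon/2)m$.

Let $S$ contain each $i\in[m]$ independently with probability $\delta$, and put
$$H=\{i\mid (i,e)\in K_l\subseteq S^e\text{ for some }l\}.$$
Then $H\subseteq S$ and $H\subseteq F_e\cup H'$, where $H'$ is the union of those projections of sets $K_l$ that have at least two elements and are contained in $S$. Let $Y$ range over $X$ and the families $Y_l\cap X$. We consider five events.

1. *$|H'|\le16\delta^2m$ and $v^*\notin S^e$.* The expectation of $|H'|$ is at most $2m\max_{q\ge2}q\delta^q=4\delta^2m$. By Markov's inequality, this event fails with probability at most $1/4+\delta$.

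2. *$|S\setminus F_e|\ge\varepsilon\delta m/4$.* The mean is at least $\varepsilon\delta m/2$, so by Hoeffding's inequality this fails with probability $o(1)$.

3. *No $K_l$ with $|K_l|>\ell$ is contained in $S^e$.* Such a set has a projection of size at least $\log_2m$. The failure probability is at most $2m\,\delta^{\log_2m}=o(1)$.

4. *For every $Y$ and $v\in K(Y)$, there are at most $4\eta\delta m$ indices $i\in S$ such that $(i,e)$ is $v$-poor for $Y$.* Each of these $O(m^2)$ counts has mean below $2\eta\delta m$. By Hoeffding's inequality, the failure probability is $o(1)$.

5. *For every $Y$ and all $x,v$ such that $x$ is not $v$-poor for $Y$, some $Z\in Y$ satisfies $x\in Z$ and $Z\cap S^0\subseteq\{x,v\}$.*

To bound the last event, fix $Y,x,v$. We greedily choose $h$ members $Z\in Y$ containing $x$, with repetitions allowed, such that the projections of the sets $Z\setminus\{x,v\}$ are pairwise disjoint. At each step, let $C$ consist of the elements of $\Omega\setminus\{x,v\}$ whose first coordinate lies in an earlier projection. Then $|C|\le2sh$, and as $x$ is not $v$-poor, some member containing $x$ avoids $C$.

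The set $S$ misses these projections independently, each with probability at least $(1-\delta)^s\ge\exp(-2\delta s)\ge m^{-1/10}/2$. So event 5 fails with probability at most $O(m^3)\exp(-m^{3/20}/2)=o(1)$.

For large $m$, all five events hold with probability at least $1/2$. We show that they imply (a) and (b).

Suppose that $K(Y)$ contains some $v\notin S^e$. By event 5, every $i\in S$ for which $(i,e)$ is not $v$-poor belongs to $\mathit{crit}_{S,e}(Y)$. Events 1, 2 and 4 give
$$|\mathit{crit}_{S,e}(Y)\setminus H|\ \ge\ \frac{\varepsilon\delta m}4-16\delta^2m-4\eta\delta m\ =\ \varepsilon\delta m\Big(\frac14-\frac1{250}-\frac1{10}\Big)\ \ge\ \gamma m.$$
Taking $Y=X$ and $v=v^*$ proves (a). The same estimate proves (b) for every $l$ with $K_l\not\subseteq S^e$.

If instead $K_l\subseteq S^e$, then $|K_l|\le\ell$ by event 3. Let $Z\in Y_l\cap X$ with $Z\cap S^e=\{(i,e)\}$. By (4), $Z$ meets $K_l$, so $(i,e)\in K_l$ and $i\in H$. Hence $\mathit{crit}_{S,e}(Y_l\cap X)\subseteq H$, which completes (b).

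**Step 4: choosing $\mathcal S$.** There are at most $2^{2m^6}$ sequences $Y_1,\dots,Y_k$. For each of them, a random $S$ satisfies (a) and (b) with probability at least $1/2$. Draw $m^7$ such sets independently. The probability that some sequence is served by none of them is at most $2^{2m^6-m^7}<1$. Let $\mathcal S$ consist of the non-empty sets in a successful draw. Nothing is lost by omitting the empty set, since it cannot satisfy (a). ∎
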